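# Collecting Coded Coupons under Arbitrary Scheduling Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver of content coded over generations may have to meet several requirements at once: for each $j$, at least $k_j$ generations must reach $m_j$ degrees of freedom. For equally likely generations and no linear dependence, Li, Soljanin and Spasojević expressed the expected waiting time as the integral of a sum with one index per requirement. We estimate this time for disjoint generations of equal size, with arbitrary scheduling probabilities, any field size and any number of requirements. Under Poisson arrivals, the failure probability at every time is within an absolute constant factor of an explicit sum of single-requirement probabilities, capped at one. This locates the expected number of packets to within a constant number of standard deviations of the Poisson completion time. We also give a simpler mean-field estimate and determine the order of its worst-case error.

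## I. Introduction

Network coded distribution systems keep decoding affordable by mixing packets only inside small groups called generations. If the generation of each transmission is drawn at random, the receiver becomes a coupon collector who needs many copies of each coupon. When generations can help or replace each other, the receiver need not complete all of them. A natural goal is then a list of $A$ requirements, the $j$th asking for $m_j$ copies of at least $k_j$ of the $n$ coupons.

Li, Soljanin and Spasojević [1, Theorem 2] found the expected time to meet such a list when all coupons are equally likely. Their integrand is an $A$-fold sum, which they later evaluated by a recursion that relies on equal probabilities [2]. With unequal probabilities, the integrand is a joint distribution function of order statistics of non-identical variables. The exact method of [8] computes it with up to $(A+1)n^{A+1}$ multiplications; see also [9]. None of these expressions shows how large the waiting time is, or which requirements determine it.

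The estimates we know of concern a single requirement. For $k_1=n$, the classical results of [3], [4] were extended to families of unequal probabilities in [5]. Long [6] gives a recent treatment that includes growing $m_1$. Dupraz et al. [7] consider fixed $m_1$ and $k_1/n$ bounded away from $0$ and $1$. Their error is $O(1)$ for equal probabilities, and $O(\sqrt{n\log n})$ when all probabilities are of order $1/n$.

In this work, we allow any list of requirements and any sampling probabilities, and we account for linear dependence over $GF(q)$. We show that the multiple sum can be replaced, up to an absolute constant factor, by a single sum over greedily selected requirements. This determines the mean to the scale of the fluctuations of the Poisson completion time in every instance. We then derive a mean-field estimate with an error bound of optimal order. Our results are estimates, and for a single requirement the expansions in [3]–[6] and the equal-probability result of [7] remain finer.

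Counting clusters of nearby failures is the idea behind the clumping heuristic [10]. For identically distributed samples, the relation between pointwise and overall crossing probabilities has been studied asymptotically in [11], [12]. The main difficulty here is that, with unequal probabilities, the numbers of generations above successive levels need not form a Markov chain.

Sec. II sets up the model. Sec. III states the results and applies them to decoding failure, and Sec. IV concludes. The longer proofs are in the Appendix.

## II. Coding over Generations

### A. Coding over Generations in Unicast

A file is split into $n$ disjoint generations of $h$ packets each.

*Encoding:* Each transmission independently selects generation $i$ with probability $p_i>0$. It carries a combination of that generation's packets, with a coding vector uniform on $GF(q)^h$.

*Decoding:* The rank of a generation is the dimension of the span of its received coding vectors. A packet from a generation of rank $r<h$ raises the rank with probability $\lambda_r=1-q^{r-h}\ge 1/2$. We allow $q=\infty$, meaning $\lambda_r=1$, which is plain coupon collection. Fix integers
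$$1\le k_1<\dots<k_A\le n,\qquad h\ge m_1>\dots>m_A\ge1 .$$
*Requirement* $j$ is met when at least $k_j$ generations have rank at least $m_j$. Let $U$ be the number of packets received until all requirements are met.

### B. Collector's Problem and Coding over Generations

As in [13], let packets arrive in a Poisson process of rate one, and let $\tau$ be the arrival time of packet $U$. Then
$$E[\tau]=E[U],\qquad \sigma^2:=\mathrm{Var}[\tau]=\mathrm{Var}[U]+E[U].$$
The ranks $N_1(t),\dots,N_n(t)$ are independent birth processes. We let them continue past $h$ with $\lambda_r=1$, which does not affect $U$ or $\tau$. With independent standard exponentials $E_r$, put
$$Y_m=\sum_{r=0}^{m-1}E_r/\lambda_r,\qquad H_m(x)=\Pr[Y_m\le x].$$
Then $\Pr[N_i(t)\ge m]=H_m(p_it)$. Setting $H_{m_0}=0$ and $H_{m_{A+1}}=1$, independence gives
$$E[U]=\int_0^\infty\Big\{1-\sum\Big[\prod_{j=0}^A x_j^{\,i_{j+1}-i_j}\Big]\prod_{i=1}^n\sum_{j=0}^A\big(H_{m_{j+1}}-H_{m_j}\big)(p_it)\,x_j\Big\}dt. \tag{1}$$
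Square brackets extract a coefficient, and the outer sum runs over $0=i_0\le\dots\le i_{A+1}=n$ with $i_j\ge k_j$ for $1\le j\le A$. The integrand is $\Pr[\tau>t]$. For $p_i=1/n$ and $q=\infty$, (1) is Theorem 2 of [1]. This extension of the identity is routine, and our task is to evaluate it.

## III. Throughput of Coding over Generations

Throughout, $c$ and $C$ are positive absolute constants whose values may change between occurrences. The constants in $O(\cdot)$ and $\asymp$ are also absolute. We begin with three properties of one generation, in terms of the odds $\Omega_m=H_m/(1-H_m)$.

**Lemma 1.** *For $x>0$ and $1\le m\le m'$:*

(a) *$H_m(x)-H_{m'}(x)\le1-c$ if $\lfloor\sqrt m\rfloor=\lfloor\sqrt{m'}\rfloor$;*

(b) *$x\,\Omega_m'(x)/\Omega_m(x)\ge c\,(\sqrt m+|x-E[Y_m]|)$;*

(c) *$\Omega_{m'}(x)\le e^{-c(\sqrt{m'}-\sqrt m)}\,\Omega_m(x)$.*

The proof is in the Appendix.

### A. Results for the Collector's Brotherhood Problem

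Let $Z_j(t)$ be the number of generations of rank at least $m_j$ at time $t>0$. It is a sum of independent indicators with means $a_{ij}=H_{m_j}(p_it)$. Suppressing $t$, define
$$\mu_j=\sum_i a_{ij},\qquad v_j=\sum_i a_{ij}(1-a_{ij}),\qquad \delta_j=\Pr[Z_j<k_j],$$
$$\ell_j=1+\ln(1/\delta_j),\qquad w_j=v_j/\ell_j .$$

We group the requirements greedily. Among those remaining, take the $j$ with the largest $\delta_j$, breaking ties by the smallest index, and call it a *leader*. Remove its *cluster*, which consists of all remaining $l$ with $|k_l-k_j|\le w_j$. Repeat until none remain, and set
$$\Psi(t)=\sum_{j\text{ a leader at time }t}\delta_j(t),\qquad \hat t=\inf\{t>0:\Psi(t)\le1/2\}.$$

**Theorem 2.** *For all $n,h,q$, all scheduling probabilities and all lists of requirements,*
$$c\min\{1,\Psi(t)\}\le\Pr[\tau>t]\le C\,\Psi(t)\qquad\text{for every }t>0. \tag{2}$$
*Moreover, $E[U]\asymp\hat t$ and*
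$$\big|E[U]-\hat t\,\big|\le E|\tau-\hat t\,|\le C\min\big\{\sigma,\ \hat t/\sqrt{m_A}\big\}. \tag{3}$$

The proof is in the Appendix.

*Remark 1.* Given the $a_{ij}$, each $\delta_j$ is obtained by multiplying $n$ linear polynomials. Thus $\Psi(t)$ takes $O(An^2)$ operations, the order obtained in [2] for the exact integrand with equal probabilities.

*Remark 2.* Neither $\max_j\delta_j$ nor $\sum_j\delta_j$ can replace $\Psi$. Fix a small $\delta$, take $n$ large, $p_i=1/n$ and $q=\infty$, and let the $k_j$ be all integers in $[n/4,3n/4]$. For large $t$ and $h$, the $m_j$ can be chosen so that every $\delta_j\in[\delta,2\delta]$. Then $v_j\asymp n$, and (2) gives $\Pr[\tau>t]\asymp\delta\ln(1/\delta)$. The maximum and the sum are of order $\delta$ and $n\delta$.

Theorem 2 also shows that, for a given relative accuracy, only a bounded number of the summations in (1) are needed.

**Corollary 3.** *Let $1\le R<A$. Let $\hat t_R$ be the value of $\hat t$ for the first $A-R$ requirements, and let $I_R$ be the integrand of (1) for the last $R$. Then*
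$$\Big|E[U]-\hat t_R-\int_{\hat t_R}^\infty I_R(t)\,dt\Big|\le \frac{C\,E[U]}{\sqrt{R+1}} .$$

*Proof.* Write $\tau=\max(\tau',\tau'')$ for the two sublists. The approximation equals $E[\max(\hat t_R,\tau'')]$, so its error is at most $E|\tau'-\hat t_R|$. Apply (3), using $m_{A-R}\ge R+1$ and $\hat t_R\le CE[\tau']\le CE[U]$. ∎

The next estimate uses only the means $\mu_j$. Let $t_j$ be the unique solution of
$$\sum_{i=1}^nH_{m_j}(p_it_j)=k_j-\tfrac12,$$
and put $t^*=\max_jt_j$ and $V=\min_jv_j(t_j)$. An integer variable with a half-integer mean has variance at least $1/4$, so $V\ge1/4$.

**Theorem 4.** *In every instance,*
$$\Big|\frac{E[U]}{t^*}-1\Big|\le C\sqrt{\frac{\ln(2m_A)}{m_AV}}. \tag{4}$$
*Conversely, for all integers $m,g\ge C$ there is an instance with $q=\infty$, $m_A=m$ and $V\asymp g$ in which $E[U]/t^*-1\ge c\sqrt{\ln(2m)/(mV)}$.*

The proof is in the Appendix.

In particular, $E[U]\sim t^*$ whenever $m_AV\to\infty$, however the other parameters vary. When $m_A$ is bounded and $t^*$ and $V$ are of order $n$, the additive error is of order at most $\sqrt n$. This includes the unequal-probability setting of [7, Proposition 2], removes its factor $\sqrt{\log n}$, and allows any number of requirements.

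### B. Throughput

For a receiver that decodes once the requirements are met, Theorem 2 bounds the failure probability after a fixed number of packets from both sides.

**Corollary 5.** *For every integer $T\ge1$ and every $t\ge T$,*
$$c\min\{1,\Psi(t)\}-e^{-(t-T)^2/(2t)}\le\Pr[U>T]\le C\,\Psi(T).$$

*Proof.* The number $\Pi_t$ of arrivals by time $t$ is independent of $U$, and $\{\tau>t\}=\{U>\Pi_t\}$. Since $\Pr[\Pi_T\le T]\ge1/2$, we have $\Pr[U>T]\le2\Pr[\tau>T]$. Also $\Pr[\tau>t]\le\Pr[U>T]+\Pr[\Pi_t<T]$. Apply (2) and the Chernoff bound. ∎

## IV. Conclusion and Future Work

We estimated the waiting time of the generalized brotherhood problem for arbitrary scheduling probabilities and field sizes. Under Poisson arrivals, the individual requirements determine the joint failure probability up to a constant factor, and the mean up to a constant number of standard deviations. We did not compute the constants, and good numerical values would be useful in code design. Overlapping generations, whose ranks interact during decoding, are not covered by our argument.

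## Appendix

### Proof of Lemma 1

Write $Y=Y_m$ and $H=H_m$. Note that $m\le E[Y]\le2m$ and $m\le\mathrm{Var}[Y]\le4m$.

(a) Here $m'\le m+2\sqrt m$, so $E[Y_{m'}]\le E[Y]+4\sqrt m$ and $\mathrm{Var}[Y_{m'}]\le12m$. If $x\ge E[Y]+12\sqrt m$, Chebyshev's inequality gives $H_{m'}(x)\ge3/4$. Otherwise $1-H(x)\ge\Pr[Y>E[Y]+12\sqrt m]\ge c$. The last step follows from the Berry–Esseen theorem for large $m$, and from $Y\ge E_0$ for bounded $m$.

(b) Differentiate $H(sx)=E[s^me^{-(s-1)\sum E_r};Y\le x]$ at $s=1$. This gives
$$xH'(x)=\sum_r\mathrm{Cov}(E_r,1_{Y>x})\ge\tfrac12\mathrm{Cov}(Y,1_{Y>x}),$$
because each covariance is nonnegative and $\lambda_r\ge1/2$. Dividing by $H(1-H)$ yields
$$x\Omega_m'/\Omega_m\ge\tfrac12\big(E[Y\mid Y>x]-E[Y\mid Y\le x]\big).$$
Both $x$ and $E[Y]$ lie between the two conditional means, so their difference is at least $|x-E[Y]|$. Both means increase with $x$, so comparison with $x=E[Y]$ shows that the difference is also at least $\frac12E|Y-E[Y]|$. This is at least $c\sqrt m$ by Hölder's inequality, since the fourth central moment is $O(m^2)$.

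(c) We have $H_{m+1}'=\lambda_m(H_m-H_{m+1})$. By (b) and $E[Y_{m+1}]\le2(m+1)$,
$$H_m-H_{m+1}\ge H'_{m+1}\ge cH_{m+1}(1-H_{m+1})/\sqrt m .$$
Hence $\Omega_m\ge(1+c/\sqrt m)\Omega_{m+1}$, and we iterate. ∎

### Proof of Theorem 2

A *Bernoulli sum* is a sum $Z$ of independent indicators, with parameters $a_i$, mean $\mu$ and variance $v$. We use the following facts from [14]. Its probability mass function is log-concave, and hence so is its distribution function. Every mode is within $1$ of $\mu$. With $\varphi$ the standard normal density, every integer $z$ satisfies
$$\big|\sqrt v\,\Pr[Z=z]-\varphi\big((z-\mu)/\sqrt v\big)\big|\le C/\sqrt v. \tag{5}$$
Consequently $\Pr[Z=z]\le C/\sqrt v$. Also $\Pr[Z\le z]\ge c$ at any mode $z$, by (5) for large $v$ and by Chebyshev's inequality otherwise.

We also use three standard results [15]:

- Bernstein's inequality: $\Pr[Z\le\mu-x]\le\exp(-x^2/(2v+2x/3))$ for $x\ge0$.
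- The Efron–Stein inequality: the variance of a function of independent variables is at most the sum of its expected conditional variances in each variable.
- Harris's inequality: increasing events of independent variables are positively correlated.

*Tilting* by $e^{\theta Z}$ means reweighting the law by this factor and normalizing. It preserves independence, multiplies all odds by $e^\theta$, and changes the variance by a factor between $e^{-|\theta|}$ and $e^{|\theta|}$.

Fix $t$. Put $r_j=k_j-1$ and $F_j=\{Z_j\le r_j\}$, so that $\{\tau>t\}=\bigcup_jF_j$. Let $\delta_0$ be a sufficiently small absolute constant.

#### 1) One requirement

**Lemma 6.** *Let $Z$ be a Bernoulli sum with parameters in $(0,1)$, and let $r\ge0$ be an integer with $\delta=\Pr[Z\le r]\le\delta_0$. Put $\ell=1+\ln(1/\delta)$ and $d=\delta/\Pr[Z=r]$. Then:*

(a) *$0\le\mu-r\le\sqrt{2v\ell}+\ell$;*

(b) *$\Pr[Z\le r-x]\le\delta e^{-x/d}$ for $x\ge0$, and $d^2\le C(1+v/\ell)$;*

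(c) *raising the parameters by a total of $\Delta$ multiplies $\delta$ by at most $e^{-\Delta/d}$.*

*Proof.* (a) Since $\delta$ is small, every mode is at least $r+1$, so $\mu\ge r$. The upper bound follows from Bernstein's inequality.

(b) We have $\Pr[Z\le r-1]=\delta(1-1/d)$, so log-concavity gives the first claim. If $d\ge2$, it also gives $\Pr[Z\le r+x]\le\delta e^{2x/d}$ for integers $x\ge0$. At $x=\lceil\mu-r+2\sqrt v\rceil$ the left side is at least $3/4$. Hence $\ell\le Cx/d\le C(\sqrt{v\ell}+\ell)/d$, which proves the second claim.

(c) Let $Z^i$ be $Z$ without its $i$th term. As $\Pr[Z^i\le r-1]\le\delta$, every mode of $Z^i$ is at least $r$. Therefore $\Pr[Z^i=r]\ge\Pr[Z^i=r-1]$, and
$$-\partial\delta/\partial a_i=\Pr[Z^i=r]\ge\Pr[Z=r]=\delta/d.$$
By log-concavity of $Z^i$, raising $a_i$ multiplies $\Pr[Z=z]$ by a nondecreasing function of $z$. So neither $d$ nor $\delta$ increases, and we can integrate. ∎

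#### 2) Two requirements

A *window* is the set of requirements with a given value of $\lfloor\sqrt{m_j}\rfloor$. Let $d_j=\delta_j/\Pr[Z_j=r_j]$.

**Lemma 7.** *Let $j<l$ lie in one window, with $\delta_j,\delta_l\le\delta_0$. Put $M=Z_l-Z_j$, $D=k_l-k_j$ and $d=\max(d_j,d_l)$. Then*
$$0\le\mu_l-\mu_j\le C(v_j+v_l), \tag{6}$$
$$\Pr[F_j\cap F_l]\le2\max(\delta_j,\delta_l)\exp\big(-c(D+\mathrm{Var}[M])/d^2\big), \tag{7}$$
$$\mathrm{Cov}(1_{F_j},1_{F_l})\le C\big(\min(v_j,v_l)/\max(v_j,v_l)\big)^{1/4}. \tag{8}$$

*Proof.* Let $a_i$, $b_i$ and $a_i'$ be the probabilities of $N_i\ge m_j$, of $m_l\le N_i<m_j$, and of $N_i<m_l$. By Lemma 1(a),
$$cE[M]\le\mathrm{Var}[M]=\sum_ib_i(a_i+a_i')\le v_j+v_l,$$
which gives (6).

Let $0<\gamma\le1/2$ and $z=1-\gamma$. Tilting by $z^M$ raises $a_i$ by at least $\gamma a_ib_i$. Tilting by $z^{-M}$ lowers $a_i'$ by at least $\gamma a_i'b_i$. By Lemma 6(c),
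$$E[z^M;F_j]\le\delta_jE[z^M]e^{-\gamma\sum a_ib_i/d},\qquad E[z^{-M};F_l]\le\delta_lE[z^{-M}]e^{-\gamma\sum a_i'b_i/d}. \tag{9}$$
Moreover,
$$E[z^M]E[z^{-M}]=\prod_i\big(1+b_i(1-b_i)\gamma^2/z\big)\le e^{2\gamma^2\mathrm{Var}[M]}.$$
The Cauchy–Schwarz inequality, with $\gamma=1/(4d)$, now gives
$$\Pr[F_j\cap F_l]^2\le\delta_j\delta_l\,e^{-\mathrm{Var}[M]/(8d^2)}.$$
This proves (7) when $E[M]\ge D/8$.

Otherwise $\mathrm{Var}[M]\le E[M]<D/8$. On $F_j\cap F_l$, either $Z_l\le r_l-D/2$ or $M>D/2$. By Lemma 6(b), and by (9) with $z=1/2$,
$$\Pr[F_j\cap F_l]\le\delta_le^{-D/(2d)}+\delta_l2^{-D/2}e^{D/8},$$
which again gives (7).

The argument for (8) is symmetric, so suppose $v_j\le v_l$. Let $L=(v_jv_l)^{1/4}$. Let $f$ equal $1$ up to $r_l$, equal $0$ from $r_l+L$ on, and be linear between. By (5), $E|f(Z_l)-1_{F_l}|\le CL/\sqrt{v_l}$. Condition $f(Z_l)$ on the $n$ indicators that make up $Z_j$. Changing one of them changes the conditional expectation by at most $1/L$, so by Efron–Stein that expectation has variance at most $v_j/L^2$. The covariance in (8) is thus at most $CL/\sqrt{v_l}+\sqrt{v_j}/L$. ∎

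#### 3) The lower bound in (2)

If some $\delta_j>\delta_0$ there is nothing to prove, so assume otherwise. Put $y_j=1+v_j$. If leader $j$ was selected before leader $l$, then
$$|k_l-k_j|\ge\max(1,w_j)\ge\tfrac13(1+y_j/\ell_j). \tag{10}$$

A *cell* is the set of leaders in one window with $2^a\le y_j<2^{a+1}$, for a given integer $a\ge0$. Consider those with $\ell_j\le\Lambda$. By (6) and Lemma 6(a), their $k_j$ lie in an interval of length $C(2^a+\Lambda)$. By (10), there are at most $C\Lambda$ of them. Hence, for each fixed $\gamma>0$,
$$\sum_{j\in\text{cell}}\delta_j^\gamma\le C_\gamma. \tag{11}$$

Fix a leader $j$. We claim that
$$\sum_l\mathrm{Cov}(1_{F_j},1_{F_l})\le C\delta_j, \tag{12}$$
where $l$ runs over the other leaders in its window with $\delta_l\le\delta_j$. With $\bar y=\max(y_j,y_l)$, Lemma 6(b) gives $d^2\le C(1+\bar y/\ell_j)$. We split the sum into three parts.

*Terms with $\bar y\le\ell_j$.* Here $d\le C$, so (7) bounds each term by $2\delta_je^{-c|k_l-k_j|}$. These bounds sum to at most $C\delta_j$.

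*Terms with $\bar y>\ell_j$ and $1/4\le y_l/y_j\le4$.* Here $d^2\le C\omega$, where $\omega=y_j/\ell_j$. For an integer $b\ge0$, consider the $l$ with $b\le\ell_l-\ell_j<b+1$. By (10), their $k_l$ are at least $c\omega/(b+2)$ apart. The geometric mean of (7) and the trivial bound $\delta_l$ is at most
$$C\delta_je^{-b/2}e^{-c|k_l-k_j|/\omega}.$$
These $l$ contribute at most $C\delta_j(b+2)e^{-b/2}$, which is summable over $b$.

*The remaining terms.* Now $\bar y>\ell_j$, and $y_j,y_l$ differ by a factor greater than $4$. Thus $d^2\le C\bar y/\ell_j$ and $\mathrm{Var}[M]\ge(\sqrt{v_j}-\sqrt{v_l})^2\ge c\bar y$. By (7) and (8), for an absolute $\kappa>0$ the covariance is at most each of
$$2\delta_j^{1+\kappa},\qquad\delta_l,\qquad C\rho^{1/4},\quad\text{where }\rho=\min(y_j,y_l)/\bar y.$$
Take their geometric mean with weights $1/(1+\kappa),\gamma,\gamma$, where $\gamma=\kappa/(2+2\kappa)$. The result is at most $C\delta_j\delta_l^\gamma\rho^{\gamma/4}$. Summing within cells by (11) leaves a geometric series over the cells. This proves (12).

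Let $X_s$ count the failed leaders in window $s$, and let $X=\sum_sX_s$. By (12), $\mathrm{Var}[X_s]\le CE[X_s]$.

For different windows we use tensorization of maximal correlation, as in [16]. The vectors $B(m)=(1_{N_i\ge m})_{i\le n}$ form a Markov chain in $m$. For $s<s'$, put $m=(s+1)^2$ and $m'=s'^2$. Then
$$\mathrm{Cov}(X_s,X_{s'})=\mathrm{Cov}\big(E[X_s\mid B(m)],\,E[X_{s'}\mid B(m')]\big).$$
The $i$th coordinates of the two vectors have correlation
$$\rho_i=\sqrt{\Omega_{m'}(p_it)/\Omega_m(p_it)}\le e^{-c(s'-s-1)},$$
by Lemma 1(c). Expand both conditional expectations in the orthonormal bases formed by products of standardized coordinates. Products over different index sets are uncorrelated, and the two products over a nonempty set $S$ have correlation $\prod_{i\in S}\rho_i$. Hence
$$\mathrm{Cov}(X_s,X_{s'})\le e^{-c(s'-s-1)}\sqrt{\mathrm{Var}[X_s]\,\mathrm{Var}[X_{s'}]}.$$
It follows that $\mathrm{Var}[X]\le C\sum_s\mathrm{Var}[X_s]\le C\Psi$. Since $E[X]=\Psi$,
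$$\Pr[\tau>t]\ge\Pr[X>0]\ge E[X]^2/E[X^2]\ge\Psi/(C+\Psi).$$

#### 4) The upper bound in (2)

We first interpolate between levels. Add an independent uniform variable on $(0,1)$ to each $N_i$, obtaining $\tilde N_i$. For $0<x<n$, let $Z[x]$ count the $\tilde N_i$ above the threshold for which this count has mean $x$. Then $Z[x]$ is a Bernoulli sum, it increases with $x$, and $Z_l=Z[\mu_l]$. Its parameters increase with $x$ at total rate one, so its variance is $1$-Lipschitz in $x$.

We also need a standard maximal inequality. Let $M(s)$ count how many of a family of independent variables fall in the $s$th of a nested family of intervals, and suppose $E[M(s)]\le L$ for all $s$. Then, for $\xi>0$,
$$E\exp\Big(\xi\sup_s\big(E[M(s)]-M(s)\big)\Big)\le2\exp\big(L(\cosh2\xi-1)\big). \tag{13}$$
Indeed, symmetrization bounds the left side by $E[e^{2\xi S^*}]$, where $S^*$ is the maximum of a simple random walk with $M=\sup_sM(s)$ steps. By reflection, this is at most $2E[(\cosh2\xi)^M]$, and (13) follows.

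The upper bound follows by summing the next lemma over the leaders.

**Lemma 8.** *The probability that some requirement in the cluster of a leader $j$ fails is at most $C\delta_j$.*

*Proof.* Drop the index $j$. If $\ell$ is bounded, the claim is trivial. If $w$ is bounded, it follows from the union bound. So assume that both exceed large absolute constants, and recall that $v=w\ell$.

By Lemma 6(a), $0\le\mu-r\le3v/\sqrt w$. For $\theta\in[0,1]$, the mean of $Z$ tilted by $e^{-\theta Z}$ decreases at a rate between $v/e$ and $ev$. It therefore equals $r$ for some $0\le\theta\le C/\sqrt w$. Put $\Gamma=E[e^{\theta(r-Z)}]$. Jensen's inequality gives $\Gamma\ge e^{-e\theta^2v}$, and (5) for the tilted law gives $\delta\ge c\Gamma e^{-\theta\sqrt v}$. Hence $\ell\le C(1+\theta^2v)$, and so
$$\theta\asymp1/\sqrt w,\qquad\theta\sqrt v\asymp\sqrt\ell .$$

For $|s|\le2w$, write $Z^{(s)}=Z[\mu+s]$. As a function of $a\in[0,1]$, the expression $\ln(1-a+ae^{-\theta})+\theta a$ has derivative $O(\theta^2)$. The tilted parameter $ae^{-\theta}/(1-a+ae^{-\theta})$ has derivative $1+O(\theta)$. Consequently
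$$E[e^{\theta(r+s-Z^{(s)})}]\asymp\Gamma, \tag{14}$$
and $Z^{(s)}$ tilted by $e^{-\theta Z^{(s)}}$ has mean $r+s+O(\sqrt w)$ and variance $\asymp v$. By (5),
$$\Pr[Z^{(s)}=z]\le C\Gamma v^{-1/2}e^{\theta(z-r-s)}$$
for all integers $z$, with a matching lower bound when $|z-r-s|\le\sqrt v$. Summing over $z$ gives $\delta\asymp\Gamma/\sqrt\ell$. For a large absolute constant $K$, it also gives
$$\Pr[Z^{(s)}\le r+s+K\sqrt w]\ge cK\Gamma/\sqrt\ell>\delta, \tag{15}$$
where we may assume $\ell,w\ge K^2$.

For $l$ in the cluster, take $s=k_l-k-K\sqrt w\in[-2w,w]$. Then (15) says that $\Pr[Z^{(s)}\le r_l]>\delta\ge\delta_l$. This forces $\mu_l>\mu+s$, and so $Z_l\ge Z^{(s)}$. Define
$$Z^-=Z^{(-2w)},\qquad M(s)=Z^{(s-2w)}-Z^-,\qquad W=\sup_{0\le s\le3w}\big(s-M(s)\big).$$
Any failure in the cluster then implies $Z^-\le x+W$, where $x=r-2w+K\sqrt w$.

Condition on which indices are counted by $M=M(3w)$ and on their values $\tilde N_i$. This fixes $W$. Let $a_i$ and $b_i$ be the probabilities that $i$ is counted by $Z^-$ and by $M$. Conditionally, $Z^-$ is a Bernoulli sum over the indices not counted by $M$, with parameters $a_i/(1-b_i)$. Each term has variance at least $a_i(1-a_i)-b_i$. The conditional variance is thus at least $v-5w-M/4$, which is at least $v/2$ when $M\le v$.

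For any Bernoulli sum $Z'$ of variance $v'$ and any real $x'$, tilting and (5) give
$$\Pr[Z'\le x']\le\min\{1,\,C/(\theta\sqrt{v'})\}\,E[e^{\theta(x'-Z')}].$$
Apply this conditionally, and let $Q$ be the joint law of the $\tilde N_i$ tilted by $e^{-\theta Z^-}$. By (14),
$$\Pr[Z^-\le x+W]\le C\Gamma\,E_Q\big[e^{\theta W}(\ell^{-1/2}+1_{M>v})\big].$$
Under $Q$ the $\tilde N_i$ are independent, and $s\le E_Q[M(s)]\le es$. So (13) gives $E_Q[e^{2\theta W}]\le C$, and Markov's inequality gives $Q[M>v]\le C/\ell$. By Cauchy–Schwarz, the right side is at most $C\Gamma/\sqrt\ell\le C\delta$. ∎

#### 5) The mean

We first show that
$$\Psi(t)\le1/2\quad\Longrightarrow\quad\Pr[\tau\le t]\ge c. \tag{16}$$
By Harris's inequality, $\Pr[\tau\le t]$ is at least the product of the success probabilities of the clusters. For a small absolute $\delta_1$, Lemma 8 shows that the clusters with $\delta_j\le\delta_1$ together contribute at least $e^{-C\Psi}$. There are at most $1/(2\delta_1)$ other clusters, so it suffices to show that each succeeds with probability at least $c$.

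Take one of them and drop the index of its leader. Since $\delta\le1/2$, we have $w\le0.6v$. If $v$ is bounded, the cluster has boundedly many requirements. Each is met with probability at least $1/2$, and Harris's inequality applies.

Now let $v$ be large. As $\delta_1<\delta\le1/2$, Chebyshev's inequality gives $|\mu-k|\le C\sqrt v$. For $l$ in the cluster, $x_l=k_l-2\sqrt v$ therefore lies in $J=[\mu-2v/3,\mu+2v/3]$. On $J$, the variance of $Z[x]$ is between $v/3$ and $5v/3$. Hence $\Pr[Z[x_l]\ge k_l]\le5/12<1-\delta_l$, which forces $Z_l\ge Z[x_l]$. The cluster thus succeeds if
$$Z[x]\ge x+2\sqrt v\quad\text{for all }x\in J. \tag{17}$$
Split $J$ into $K$ equal intervals. At the left end $x_0$ of each, $\Pr[Z[x_0]\ge x_0+3\sqrt v]\ge c_1$ by (5), with $c_1>0$ absolute. By (13), $Z[x]-x$ drops by more than $\sqrt v$ from its initial value within that interval with probability at most $Ce^{-c\sqrt K}$. Choose the constant $K$ so that this is at most $c_1/2$. By Harris's inequality, (17) has probability at least $(c_1/2)^K$. This proves (16).

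Since $\max_j\delta_j\le\Psi\le\sum_j\delta_j$, we have $0<\hat t<\infty$. Apply (2) for $t\uparrow\hat t$, and apply (16) along times $t\ge\hat t$ that tend to $\hat t$ and have $\Psi(t)\le1/2$. We obtain
$$\Pr[\tau\ge\hat t\,]\ge c,\qquad\Pr[\tau\le\hat t\,]\ge c. \tag{18}$$
Therefore $\sigma\ge E|\tau-E[\tau]|\ge c|E[\tau]-\hat t\,|$, and so $E|\tau-\hat t\,|\le C\sigma$.

Packets in disjoint time intervals are independent, and extra packets never lower a rank. Hence
$$E[\tau]\le t/\Pr[\tau\le t]\qquad(t>0). \tag{19}$$
With (18), this gives $E[U]\asymp\hat t$ and completes (3) for bounded $m_A$.

For large $m_A$ we use the usual threshold argument. Let $\Phi(t)=\Pr[\tau\le t]$. Given all ranks except $N_i$, success is certain, impossible, or equivalent to $N_i\ge m_j$ for some $j$. Differentiating one coordinate at a time, and using Lemma 1(b) and Efron–Stein, we get
$$t\Phi'(t)\ge\alpha\,\Phi(t)(1-\Phi(t)),\qquad\alpha=c\sqrt{m_A}.$$
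By (18), $1-\Phi(t)\le C(\hat t/t)^\alpha$ for $t\ge\hat t$, and $\Phi(t)\le C(t/\hat t)^\alpha$ for $t\le\hat t$. When $\alpha\ge2$, integration gives $E|\tau-\hat t\,|\le C\hat t/\alpha$. ∎

### Proof of Theorem 4

Write $m=m_A$ and $\phi(u)=\min(u,u^2)$ for $u>0$. Integrating Lemma 1(b) shows that moving from time $t_j$ to $t_je^{\pm u}$ changes the log-odds of every $a_{ij}$ by at least
$$\beta=c\big(u\sqrt{m_j}+m_j\phi(u)\big).$$
At time $t_j$, let $\psi(\theta)=\ln E[e^{\theta(Z_j-\mu_j)}]$. As $\psi''(\theta)\ge e^{-|\theta|}v_j(t_j)$, we have $\psi(\pm\beta)\ge cv_j(t_j)\min(\beta,\beta^2)$. After tilting by $e^{\pm\beta Z_j}$, the event $\pm(Z_j-k_j+\frac12)\le0$ has probability at most $e^{-\psi(\pm\beta)}$. By monotonicity in the parameters,
$$\max\big\{\delta_j(t_je^u),\,1-\delta_j(t_je^{-u})\big\}\le\exp\big(-cm_jv_j(t_j)\phi(u)\big). \tag{20}$$
Taking $j$ with $t_j=t^*$ and integrating gives
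$$E[(t^*-\tau)_+]\le Ct^*/\sqrt{mV}. \tag{21}$$

For the upper tail, let $t=t^*e^u$, with $mV\phi(u)$ above a large constant. By (20), every $\delta_j(t)\le\delta_0$, so (11) applies. We claim that, at time $t$,
$$\ell_j\ge c\max(y_j/V,\,V/y_j). \tag{22}$$
If $v_j(t)$ is within a factor $2$ of $v_j(t_j)$, then $v_j(t)\ge V/2$, and (20) gives $\ell_j\ge cv_j(t)/V$. Otherwise
$$\mu_j(t)-\mu_j(t_j)\ge|v_j(t)-v_j(t_j)|\ge\tfrac12\max(v_j(t),V),$$
and Bernstein's inequality gives $\ell_j\ge c\max(v_j(t),V)$. Both cases imply (22), since $\ell_j\ge1$ and $V\ge1/4$.

By (20) and (22), a leader in window $s$ satisfies
$$\delta_j\le C\delta_j^{1/2}\exp\big(-cs^2V\phi(u)-c\max(y_j/V,V/y_j)\big).$$
Sum within cells by (11), then over cells, and then over windows. With (2), this yields
$$\Pr[\tau>t^*e^u]\le C\sum_{s\ge\lfloor\sqrt m\rfloor}e^{-cs^2V\phi(u)}\le C\sqrt m\,e^{-cmV\phi(u)}. \tag{23}$$
After enlarging $C$, the final bound holds for all $u>0$.

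Recall that $m\le4mV$. If $mV$ is large, integrating the smaller of $1$ and (23) against $t^*e^u\,du$ gives
$$E[(\tau-t^*)_+]\le Ct^*\sqrt{\ln(2m)/(mV)}.$$
If $mV$ is bounded, (23) gives $\Pr[\tau>Ct^*]\le1/2$, and (19) gives the same conclusion. Together with (21), this proves (4).

For the converse, take $q=\infty$ and
$$A=\lfloor m^{1/4}\rfloor,\qquad m_j=m+(A-j)\lfloor m^{3/4}\rfloor\le2m,\qquad t_0=g\sum_jm_j .$$
Let $h=m_1$, and use $A$ groups of $g$ coupons. Each coupon in group $j$ has probability $m_j/t_0$. Set $k_j=\lceil\mu_j(t_0)\rceil$.

Consider $t=t_0(1+u)$ with $|u|\le m^{-1/3}$. Split $Z_j=Z_j'+Z_j''$, where $Z_j'$ is the contribution of group $j$, and put $\eta=e^{-c\sqrt m}$. By Poisson tail bounds, $Z_j''$ has mean $(j-1)g+O(\eta g)$. Its variance and the $u$-derivative of its mean are both $O(\eta g)$. The variable $Z_j'$ is binomial. Its parameter is $1/2+O(m^{-1/2})$ at $u=0$, and has slope $\asymp\sqrt m$ for $|u|\le m^{-1/2}$.

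For large $m$ and $g$, it follows that $1\le k_j\le n$, that $k_{j+1}-k_j\ge g/2$, and that
$$t^*=t_0\big(1+O(1/(g\sqrt m))\big),\qquad V\asymp g.$$
Also $w_j\le v_j\le g/3$, so every requirement is a leader.

Now take $u=\sqrt{\ln m/(16mg)}$. Let $\mathcal B$ be the event that $Z_j'$ is at least $\sqrt g/4$ below its time-$t_0$ mean. At time $t_0$ it has probability at least $c$. Cauchy–Schwarz, applied to the likelihood ratio of the $g$ Poisson counts, gives
$$\Pr\nolimits_{t_0}[\mathcal B]^2\le\Pr\nolimits_t[\mathcal B]\,e^{gm_ju^2}\le\Pr\nolimits_t[\mathcal B]\,m^{1/8}.$$
Independently, by Chebyshev's inequality, $Z_j''(t)$ exceeds its time-$t_0$ mean by less than $\sqrt g/4$ with probability at least $1/2$. Hence $\delta_j(t)\ge cm^{-1/8}$ for all $j$. So $\Psi(t)\ge1$, and (2) gives $\Pr[\tau>t]\ge c$. Finally, by (21),
$$E[U]-t^*\ge c(t-t^*)-Ct^*/\sqrt{mg}\ge ct^*\sqrt{\ln(2m)/(mV)}$$
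once $m$ is large enough. ∎
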